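# RANDOMIZED JACOBIAN SMOOTHING INEXACT NEWTON METHOD WITH THE OPTIMAL DIMENSION-FREE EXPONENT FOR A CLASS OF NONSMOOTH NCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz systems of $n$ equations that satisfy an error bound and have a directional expansion at the solution, with remainder $O(\|h\|^{1+p})$ and a leading term whose range has positive measure. Nonlinear complementarity problems with a Lipschitz uniform P-function having such a remainder are included. Semismoothness is not assumed. A randomized Jacobian smoothing inexact Newton method is proposed which uses only function values. In exact arithmetic, its error after $k$ evaluations is almost surely at most $k^{-(1/2-o(1))k}$, in every dimension. For $n\ge2$, no randomized method attains an exponent larger than $1/2+4/(n-1)$ on this class, even if it receives all generalized derivatives at the points it visits. Hence $1/2$ is the best exponent valid in all dimensions.

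*AMS Mathematics Subject Classification (2020):* 65H10; 90C33; 65Y20

*Key words and phrases:* Nonlinear complementarity problems, inexact Newton method, Jacobian smoothing, forcing terms, lower complexity bounds

## 1. Introduction

A nonlinear complementarity problem (NCP) is usually solved through an equivalent nonsmooth system $\Phi(x)=0$. Jacobian smoothing methods keep the residual $\Phi$ in the Newton equation and take the matrix from a smooth approximation of $\Phi$ (see Chen et al. [3], Kanzow, Pieper [10], Krejić, Rapajić [12]). In their inexact versions, a forcing term prescribes the reduction of the linear model (see Dembo et al. [4]). It is useless to demand a reduction which the function itself will not follow. Eisenstat, Walker [6] and An et al. [1] therefore choose forcing terms from the agreement between the function and its linear model, and Rapajić [19] applies the latter choice to NCP.

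This raises a basic question. How much reduction can one evaluation deliver near a solution at which $\Phi$ is not differentiable? The agreement used in [19] can fail arbitrarily close to such a solution, as Example 2.1 shows.

The known superlinear results need additional structure. Generalized Newton methods require semismoothness or a similar condition on the derivatives at neighboring points (see Qi, Sun [18], Klatte, Kummer [11], Charisopoulos, Davis [2]). Without it, Newton's method can cycle (Kummer [13]). Secant methods have been analyzed under differentiability at the solution (Ip, Kyparisis [9]), and for one variable or a known composite form (Potra et al. [17], Sun, Han [20]). For smooth systems, Broyden's method has a local error bound of the form $(C/\sqrt k)^k$ (Lin et al. [14]).

In this paper we answer the question for Lipschitz systems with an error bound and a nondegenerate directional expansion of order $1+p$ at the solution (assumptions A1–A3 below). Our randomized method prescribes the direction of the linear residual as well as its size. Almost surely, it reaches accuracy $\varepsilon$ with at most

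$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

function values, including those spent on matrices. The leading constant depends neither on the dimension nor on the conditioning. Thus the exponent $1/2$ in the bound for Broyden's method is attainable without differentiability or semismoothness. If the directional derivative is bi-Lipschitz and a parameter is chosen large enough, this regime begins after polynomially many correct digits.

We also prove that for $n\ge 2$ the constant $2$ cannot be replaced by a number below $2(n-1)/(n+7)$. This holds for every randomized method with arbitrary local information, already on strongly monotone NCP. In particular, generalized Jacobians do not yield an r-order above one on this class.

The upper bound rests on quantitative differentiation, due to Dorronsoro [5], in a Gaussian form close to that of Hytönen, Naor [8]. The lower bound uses the local oracles of Nemirovski, Yudin [16]. Its construction borrows from Nash [15] the idea of adding oscillations orthogonal to the current derivative.

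Section 2 contains the assumptions and auxiliary results. The method is analyzed in Section 3, and the lower bound is proved in Section 4.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $e_1,\dots,e_n$ for the coordinate vectors. Probability and expectation are denoted by $P$ and $E$. Logarithms are natural unless a base is shown.

Let $\Phi:R^n\to R^n$, let $\Phi(x^*)=0$, and let $x^0$ be a starting point. We use the following assumptions, with constants $L\ge1$ and $p\in(0,1]$.

**A1.** $\Phi$ is $L$-Lipschitz on the ball $\|x-x^*\|\le1$, and $\|x-x^*\|\le L\|\Phi(x)\|$ whenever $\|\Phi(x)\|\le\|\Phi(x^0)\|$.

**A2.** There is a positively homogeneous mapping $H$ such that

$$\|\Phi(x^*+h)-H(h)\|\le L\|h\|^{1+p},\qquad \|h\|\le1 .$$

**A3.** The set $H(R^n)$ has positive Lebesgue measure.

Then $H$ is the directional derivative of $\Phi$ at $x^*$, and it is $L$-Lipschitz. Since Lipschitz mappings preserve null sets, A3 follows from

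**A3′.** $\|H(h)-H(h')\|\ge\|h-h'\|/L$ for all $h,h'$.

For $F:R^n\to R^n$, the NCP asks for $x\ge0$ with $F(x)\ge0$ and $x^\top F(x)=0$. Its solutions are the zeros of the Fischer–Burmeister mapping [7],

$$\Phi_i(x)=\phi(x_i,F_i(x)),\qquad \phi(a,b)=\sqrt{a^2+b^2}-a-b. \tag{2.1}$$

**Definition 2.1.** *$F$ is a uniform P-function if, for some $c>0$ and all $x,y$,*
$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge c\|x-y\|^2 .$$

**Lemma 2.1.** *Let $F$ be a Lipschitz uniform P-function which is directionally differentiable at the solution $x^*$ of the NCP, with*

$$F(x^*+h)=F(x^*)+F'(x^*;h)+O(\|h\|^{1+p}). \tag{2.2}$$

*Then the mapping (2.1) satisfies A1, A2 and A3′ for some $L$ and every $x^0$.*

*Proof.* The function $\phi$ is Lipschitz, positively homogeneous and smooth outside the origin. So it has a directional expansion with quadratic remainder at each point. Composition with (2.2) gives A2.

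Moreover, $\phi$ is nonincreasing in each variable, and $\phi(a+s,b+s)\le\phi(a,b)-(2-\sqrt2)s$ for $s\ge0$. For the maximizing index in Definition 2.1, the two differences have the same sign, and both have modulus at least $c'\|x-y\|$, where $c'=c/\max\{1,\mathrm{Lip}\,F\}$. Hence $\|\Phi(x)-\Phi(y)\|\ge(2-\sqrt2)c'\|x-y\|$. This gives A1 and, in the limit, A3′. □

The next example explains why we control the direction of the residual. It uses the notation of [19].

**Example 2.1.** Let $n=1$ and $F(x)=x$. Consider Algorithm JSIN of [19] with the forcing rule (3.8) and the parameters of Section 4 of that paper, and with $t_0=0.4$. We check that $x^k=(-1/6)^k$ is an admissible run.

The smoothing parameter is reset at every even $k$, so $2\mu_{k+1}\le2\mu_k\le0.0009(x^k)^2$ for even $k$. With $\Phi_\mu(x)=\sqrt{2x^2+2\mu}-2x$ and $s^k=-7x^k/6$, this gives, for all $k$,

$$|\Phi(x^k)+\Phi'_{\mu_k}(x^k)s^k|\le0.2|\Phi(x^k)|,\qquad |\Phi_{\mu_k}(x^{k+1})|\le0.98|\Phi_{\mu_k}(x^k)| .$$

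Full steps are therefore accepted. For even $k$, the ratio of actual to predicted reduction is at most $(1-(3+2\sqrt2)/6)/0.8<0.1$. Thus $t_{k+1}=0.8$ and $t_{k+2}\ge0.4$, and every step satisfies the inexact Newton condition.

The convergence is only linear. Consequently, Theorem 3.3 of [19] needs a further assumption at degenerate solutions. Estimate (3.18) in its proof does not follow from semismoothness.

Agreement with a linear model can be recovered at a random place and scale. For $\mu\in(0,1)$, $\sigma=\sqrt\mu$, $d\in R^n$ and $u\sim N(0,I)$, define

$$H_\mu(d)=E_uH(d+\sigma u),\qquad Z(u)=\frac{H(d+\sigma u)-H_\mu(d)}{\sigma}-H_\mu'(d)u,$$

and put $\beta(\mu,d)=(E_u\|Z(u)\|^2)^{1/2}$. Part (a) below is an estimate of the type found in [5, 8].

**Lemma 2.2.** *Let $H$ be $L$-Lipschitz and positively homogeneous.*

*(a) If $E_d$ denotes expectation over $d\sim N(0,(1-\mu)I)$, then $\int_0^1E_d\,\beta(\mu,d)^2\,\frac{d\mu}{\mu}\le nL^2$.*

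*(b) $E_u\|Z(u+a)\|\le2\beta(\mu,d)$ for $\|a\|\le1$.*

*(c) $\|H_\mu(d)-H'_\mu(d)d\|\le\sigma L\sqrt n$.*

*Proof.* (a) Put $S(\mu)=E_dE_u\|H(d+\sigma u)-H_\mu(d)\|^2$. Then $0\le S(\mu)\le\mu nL^2$. Since $d+\sigma u\sim N(0,I)$,

$$S(\mu)=E\|H(u)\|^2-E_d\|H_\mu(d)\|^2 .$$

As functions of $\mu$, the mapping $H_\mu$ solves the heat equation and the density of $d$ solves the backward heat equation. Therefore

$$S'(\mu)=E_d\left(\tfrac12\Delta\|H_\mu\|^2-H_\mu^\top\Delta H_\mu\right)=E_d\|H'_\mu(d)\|_F^2 .$$

By Gaussian integration by parts, $H_\mu(d)+\sigma H'_\mu(d)u$ is the orthogonal projection of $H(d+\sigma u)$ onto the affine functions of $u$. Hence $E_d\beta^2=S/\mu-S'=-\mu(S/\mu)'$, and integration gives (a).

(b) The left side equals $E_u\big(\|Z(u)\|e^{a^\top u-\|a\|^2/2}\big)$. By the Cauchy–Schwarz inequality, this is at most $\beta e^{\|a\|^2/2}$.

(c) Homogeneity gives $H(y)=H'(y)y$ almost everywhere. So the difference equals $\sigma E_u\big(H'(d+\sigma u)u\big)$. □

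## 3. The algorithm and convergence results

By Lemma 2.2, $H$ is nearly linear around a random point $d$ at a random scale $\sigma$. By homogeneity, the same linear model serves along the whole ray through $d$. We choose the residuals so that the iterates stay close to the ray from $x^*$ in the direction $d$. One matrix can then be used for many steps.

The algorithm maintains a point $x$ and a number $\lambda$ with $\|\Phi(x)\|\le e^{-\lambda}$. It does not need $L$ or $p$.

**Algorithm JSDR: Jacobian Smoothing Method with Directed Residuals**

S0: Choose $x^0$ with $\Phi(x^0)\ne0$ and an integer $K_0\ge2$. Set $x=x^0$ and $\lambda=-\log\|\Phi(x^0)\|$.

S1: Set $\rho=e^{-\lambda}$ and $K=\max\{K_0,\lceil\log\max\{\lambda,1\}\rceil\}$. If $\lambda<K^{22}$, go to S5. Otherwise set $m=K^2$ and choose the forcing term

$$t=K^9/\sqrt\lambda. \tag{3.1}$$

S2: Draw $\tau$ uniformly from $[\lambda/K,2\lambda/K]$, and set $\sigma=e^{-\tau}$, $\mu=\sigma^2$. Draw independently $d\sim N(0,(1-\mu)I)$ and $u^0,\dots,u^m\sim N(0,I)$. Set $v^i=d+\sigma u^i$ for $i\le m$, and $v^{m+1}=0$. With $R_0=\rho/\sigma^2$ and $y^0=x+R_0v^0$, compute

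$$\hat Ae_j=\frac{\Phi(y^0+R_0\sigma e_j)-\Phi(y^0)}{R_0\sigma}\quad(1\le j\le n),\qquad A=\hat A+\Big(\frac{\Phi(y^0)}{R_0}-\hat Av^0\Big)\frac{(v^0)^\top}{\|v^0\|^2}.$$

If $A$ is singular or $\|A^{-1}\|>K$, go to S5.

S3: Set $R_i=K\rho\,t^{i-1}/\sigma$ for $i\ge1$, and $y^1=x+R_1v^1$. For $i=1,\dots,m$, solve the mixed Newton equation

$$As^i=-\Phi(y^i)+r^i,\qquad r^i=R_{i+1}Av^{i+1}, \tag{3.2}$$

and set $y^{i+1}=y^i+s^i$.

S4: If $\|\Phi(y^{m+1})\|\le t^{m-1}\rho$, set $x:=y^{m+1}$, $\lambda:=\lambda+(m-1)\log(1/t)$ and return to S1.

S5: Draw $u\sim N(0,I)$. If $\|\Phi(x+\rho u)\|\le\rho/e$, set $x:=x+\rho u$ and $\lambda:=\lambda+1$. Return to S1.

A *pass* runs from S1 to the next return to S1. It is *successful* if the test in S4 holds. A pass uses at most $n+3$ values of $\Phi$, and $m$ more if S3 is executed.

**Lemma 3.1.** *Assume A1 and A2. Consider a pass with $K\ge100\max\{n,L,1/p\}$ and $\lambda\ge K^{22}$. Conditionally on the earlier passes, the following statements hold.*

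*(a) The probability that S3 is executed and the pass is unsuccessful is at most $6/K$.*

*(b) Under A3′, the pass is successful with probability at least $1-6/K$.*

*(c) Under A3, there is $q_0>0$ such that the pass is successful with probability at least $q_0$ whenever $\lambda$ is sufficiently large.*

*Proof.* Put $J=\lambda/K$, $\vartheta=K^5/\sqrt\lambda$ and $V=H'_\mu(d)$. Then

$$t=K^4\vartheta\le K^{-2},\qquad \sigma\le e^{-J}\le1/\lambda\le K^{-11}\vartheta. \tag{3.3}$$

On its range, $\mu$ has density $1/(2J\mu)$. Lemma 2.2(a) gives $E\beta^2\le nL^2/(2J)\le K^4/\lambda$, so $E\beta\le K^{-3}\vartheta$.

If S3 is executed, define $a^i$ by

$$y^i-x^*=R_i(v^i+\sigma a^i),\qquad 1\le i\le m+1 .$$

By A1, $\|a^1\|\le L/K\le1$. From (3.2),

$$a^{i+1}=-\frac{A^{-1}\big(\Phi(y^i)-A(y^i-x^*)\big)}{tR_i\sigma}. \tag{3.4}$$

Put $\bar a^i=a^i$ if $a^i$ is defined and $\|a^i\|\le1$, and $\bar a^i=0$ otherwise. By (3.4), $\bar a^i$ depends only on $\sigma,d,u^0,\dots,u^{i-1}$.

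Let $\mathcal G$ be the event that

- $\|d\|\le K$, $\|u^i\|\le K$ for $0\le i\le m$, and $\|v^0\|\ge1/K$;
- the numbers $\beta$, $\|Z(u^0)\|$, $\|Z(u^0+e_j)\|$ for $1\le j\le n$, and $\|Z(u^i+\bar a^i)\|$ for $1\le i\le m$, are all at most $\vartheta$.

The first condition fails with probability at most $(m+2)2^{n/2}e^{-K^2/4}+1/K\le2/K$. By Lemma 2.2(b) and Markov's inequality, the second fails with probability at most $2(m+n+2)K^{-3}\le4/K$. Thus $P(\mathcal G)\ge1-6/K$. Assume from now on that $\mathcal G$ holds.

Let $0<R\le R_0$ and $\|y\|\le2K$. Then $\|Ry\|\le1/2$, and $\rho^p\sigma^{-3}\le e^{(6-pK)J}\le e^{-J}$. So A2 and (3.3) imply

$$\|\Phi(x^*+Ry)-RH(y)\|\le4K^3R\rho^p\sigma^{-2}\le R\sigma\vartheta. \tag{3.5}$$

Also $\|x-x^*\|\le1/2$ and $L\|x-x^*\|\le L^2\rho\le R_0\sigma\vartheta$. Therefore

$$\|\Phi(x+R_0y)/R_0-H(y)\|\le2\sigma\vartheta. \tag{3.6}$$

Let $D_\sigma(v)$ be the matrix with columns $(H(v+\sigma e_j)-H(v))/\sigma$. The columns of $D_\sigma(v^0)-V$ are $Z(u^0+e_j)-Z(u^0)$. Together with (3.6), this gives

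$$\|D_\sigma(v^0)-V\|\le2\sqrt n\,\vartheta,\qquad\|\hat A-V\|\le6\sqrt n\,\vartheta .$$

Next, $Av^0=\Phi(y^0)/R_0$ and $H(v^0)-Vv^0=H_\mu(d)-Vd+\sigma Z(u^0)$. By (3.6) and Lemma 2.2(c),

$$\|(A-V)v^0\|\le\sigma(3\vartheta+L\sqrt n)\le\vartheta\|v^0\| .$$

Since $A=\hat A$ on the orthogonal complement of $v^0$, we obtain

$$\|A-V\|\le7\sqrt n\,\vartheta\le K\vartheta. \tag{3.7}$$

Suppose that S3 is executed and that $\|a^i\|\le1$ for some $i\le m$. Put $u'=u^i+a^i$ and $y=d+\sigma u'$, so that $y^i=x^*+R_iy$. Then

$$H(y)-Ay=\big(H(v^0)-Av^0\big)+\sigma\big(Z(u')-Z(u^0)\big)+\sigma(V-A)(u'-u^0).$$

Using (3.5)–(3.7), we get

$$\|\Phi(y^i)-A(y^i-x^*)\|\le\big(5+K(2K+1)\big)R_i\sigma\vartheta\le K^3R_i\sigma\vartheta. \tag{3.8}$$

Now (3.4) gives $\|a^{i+1}\|\le K^4\vartheta/t=1$. By induction, $\|y^{m+1}-x^*\|\le R_{m+1}\sigma=Kt^m\rho$. Hence $\|\Phi(y^{m+1})\|\le K^2t^m\rho\le t^{m-1}\rho$, which proves (a).

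For a unit vector $a$ and any $u$,

$$Va=\frac{H(d+\sigma(u+a))-H(d+\sigma u)}\sigma-Z(u+a)+Z(u).$$

Under A3′, taking norms and averaging over $u$ gives $\|Va\|\ge1/L-3\beta$. By (3.7), $\|Aa\|\ge1/L-(K+3)\vartheta\ge1/K$. So S3 is executed on $\mathcal G$, and (b) follows.

Under A3, the area formula shows that $H'(v)$ is nonsingular on a set of positive measure. Also $D_\sigma(v)\to H'(v)$ almost everywhere as $\sigma\to0$. Hence there are $c,q_0>0$ and a set of standard Gaussian measure at least $2q_0$ on which the least singular value of $D_\sigma(v)$ is at least $c$ for all $\sigma\le c$. Given $\sigma$, the vector $v^0$ is standard Gaussian. On $\mathcal G$ we have $\|A-D_\sigma(v^0)\|\le2K\vartheta\le2K^{-5}$. Since $K\to\infty$ and $\sigma\to0$ as $\lambda\to\infty$, the probability of success is eventually at least $2q_0-6/K\ge q_0$. □

On $\mathcal G$, estimate (3.8) also gives $\|r^i-t\Phi(y^i)\|\le2K^4\sigma\|r^i\|$ for $i<m$. Thus (3.2) is an inexact Newton step with forcing term $(1+o(1))t$.

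We denote by $x^k$ the value of $x$ after $k$ evaluations of $\Phi$.

**Theorem 3.1.** *Assume A1–A3. For every $K_0\ge2$, Algorithm JSDR satisfies, almost surely,*

$$\|x^k-x^*\|\le k^{-(1/2-o(1))k},\qquad k\to\infty .$$

*Proof.* Let $\lambda_j$ be the value of $\lambda$, and $N_j$ the number of evaluations, after $j$ passes. The test in S5 holds whenever $u$ is within $\min\{1/\|\Phi(x^0)\|,1/(eL)\}$ of $(x^*-x)/\rho$, a vector of norm at most $L$. So every pass increases $\lambda$ by at least one with probability bounded below. Hence $\lambda_j\to\infty$ almost surely.

A successful pass increases $\lambda$ by at most $K^3\le\sqrt\lambda$. Therefore $\lambda_j=O(j^2)$, and $K=O(\log j)$ in pass $j$, with deterministic constants.

Put $\Gamma(\lambda)=\lambda/\log\lambda$ for $\lambda\ge e$, and $\Gamma(\lambda)=e$ otherwise. Consider a pass covered by Lemma 3.1, with success probability $q\ge q_0$. Its expected cost is at most

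$$n+3+m(q+6/K)\le mq\big(1+7/(Kq_0)\big).$$

If it is successful, then $\Gamma$ increases by at least

$$(m-1)\big(\tfrac12\log\lambda-9\log K\big)\Gamma'(2\lambda)\ge\frac m2\Big(1-\frac CK-\frac{C\log K}{\log\lambda}\Big),$$

where $C$ is an absolute constant. In no pass does $\Gamma$ decrease. Fix $\delta\in(0,1)$. It follows that

$$X_j=N_{j+1}-N_j-(2+\delta)\big(\Gamma(\lambda_{j+1})-\Gamma(\lambda_j)\big)$$

has nonpositive conditional expectation as soon as

$$Kq_0\ge C'/\delta,\qquad \log\lambda\ge(C'/\delta)\log K, \tag{3.9}$$

with an absolute constant $C'$. These inequalities and the hypotheses of Lemma 3.1 hold for all large $\lambda$.

Since $|X_j|=O(\log^3j)$, the strong law for martingale differences gives $N_j\le(2+\delta)\Gamma(\lambda_j)+o(j)$ almost surely. As $N_j\ge j$ and $\delta$ is arbitrary,

$$N_j\le(2+o(1))\lambda_j/\log\lambda_j .$$

In particular $\lambda_j\ge N_j$ for large $j$, and so $\lambda_j\ge(1/2-o(1))N_j\log N_j$. For $N_j\le k<N_{j+1}$ we have $k=(1+o(1))N_j$ and $\|x^k-x^*\|\le Le^{-\lambda_j}$. □

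Lemma 2.1 yields the following consequence.

**Corollary 3.1.** *Let $F$ be a Lipschitz uniform P-function satisfying (2.2) at the solution of the NCP. From any starting point, Algorithm JSDR applied to (2.1) converges almost surely with the rate of Theorem 3.1.*

The term $o(1)$ depends on the problem. Under A3′ there is a uniform version.

**Theorem 3.2.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Assume A1, A2 and A3′, and let*

$$K_0\ge C_\delta\max\{n,L,1/p\},\qquad 0<\varepsilon<\|\Phi(x^0)\|\le\exp(-K_0^{C_\delta}).$$

*Then the expected number of evaluations until $\|\Phi(x)\|\le\varepsilon$ is at most*
$$(2+\delta)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

*Proof.* For large $C_\delta$, Lemma 3.1(b) applies to every pass, and (3.9) holds with $q_0=1/2$ and with $\delta/2$ in place of $\delta$. Stop when $\lambda$ first reaches $\Lambda=\log(1/\varepsilon)$. At that time $\lambda\le\Lambda+\sqrt\Lambda$. The stopping time has finite mean and the increments are bounded. Optional stopping bounds the expected cost by $1+(2+\delta/2)\Gamma(\Lambda+\sqrt\Lambda)$, which is at most $(2+\delta)\Gamma(\Lambda)$ for large $C_\delta$. □

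If $F$ is Lipschitz and strongly monotone with modulus $c$, the projection method halves the error in $O((\mathrm{Lip}\,F/c)^2)$ evaluations. For fixed $\delta$, it therefore supplies the starting point of Theorem 3.2 at a cost polynomial in $K_0$, $\mathrm{Lip}\,F/c$ and the logarithm of the initial error.

## 4. Optimality of the exponent

A *local oracle* returns information that depends only on the germ of $F$ at the queried point, that is, on $F$ in an arbitrarily small neighborhood of it. Examples are the values, directional derivatives and generalized Jacobians of $F$ or of the mapping (2.1). A *method* chooses points $x^1,x^2,\dots$ and, after $k$ answers, an approximation $\hat x^k$. These choices are measurable functions of the earlier answers and of the method's own random numbers.

**Theorem 4.1.** *Let $n\ge2$ and $\gamma\in(0,1)$. There are a random mapping $F:R^n\to R^n$ and a random point $z\in[1,2]^n$ with the following properties.*

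*(a) In every realization, $F(z)=0$, the mapping $F(x)-x$ is $\gamma$-Lipschitz, and $\|F(z+h)-H(h)\|\le\gamma\|h\|^2$ for all $h$, with a positively homogeneous $H$.*

*(b) For every method with a local oracle and every $\theta>\frac12+\frac4{n-1}$, almost surely*

$$\|\hat x^k-z\|\ge k^{-\theta k}\quad\text{for all sufficiently large }k .$$

By (a), $F$ is strongly monotone, $z$ solves the NCP, and Corollary 3.1 applies with $p=1$. By Fubini's theorem, for each method there is a fixed problem on which the inequality in (b) holds almost surely.

In this section $C$ denotes constants depending only on $n$ and $\gamma$. Those in the two lemmas depend only on $n$. On $R^{n-1}$ and on $R^n$, let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ for $\|y\|_\infty\le1$ and to $0$ for $\|y\|_\infty\ge2$. Put

$$\alpha_j=\frac1{\sqrt j\,\log(j+2)},\qquad j\ge1 .$$

We first construct a Lipschitz mapping with fresh randomness of slope $\alpha_j$ at every place and every scale $8^{-j}$. The sum of the $\alpha_j$ diverges, so the oscillations must be arranged to accumulate only through their squares.

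**Lemma 4.1.** *Let $\xi_{j,c}$, for $j\ge1$ and $c\in8^{-j}Z^{n-1}$, be independent and uniformly distributed in the unit ball of $R^n$. They determine a mapping $g:R^{n-1}\to R^n$ with the following properties.*

*(a) $\|g\|\le C$ and $\mathrm{Lip}\,g\le C$.*

*(b) Let $c\in 8^{-j}Z^{n-1}$ and $\|v-c\|_\infty\le8^{-j}/2$. Fix all variables except $\xi=\xi_{j,c}$. Then $g(v)=8^{-j}T\xi+\mathrm{const}$, where $\det T=\alpha_j^{n+1}$. If $\|v'-v\|_\infty\ge3\cdot8^{-j}$, then $g(v')$ does not depend on $\xi$.*

*Proof.* Set $g_0=0$, and suppose that $g_{j-1}$ is defined. For each $c\in8^{-j}Z^{n-1}$, let $M=g'_{j-1}(c)$. Choose, measurably, unit vectors $a,\nu$ with $M\nu=\|M\|a$. Put $B=M/\|M\|$, or $B=a\nu^\top$ if $M=0$. With $\xi=\xi_{j,c}$, define

$$W_c=\alpha_j(\xi a^\top-a\xi^\top)B+\alpha_j^2(a^\top\xi)\,a\nu^\top,\qquad\psi_c(y)=(\nu^\top y)\chi(y),$$

$$g_j(y)=g_{j-1}(y)+\sum_c8^{-j}W_c\nabla\psi_c\big(8^j(y-c)\big). \tag{4.1}$$

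We have $\|W_c\|\le3\alpha_j$, and at most $C$ terms are nonzero near any point. So $g_j$ converges uniformly to a mapping $g$ with $\|g\|\le C$. Moreover,

$$\|g''_{j-1}\|\le C\sum_{i<j}8^i\alpha_i\le C8^j\alpha_j .$$

Hence $\|g'_{j-1}(y)-M\|\le C\alpha_j$ on the support of the term with center $c$.

The derivative of that term is $W_c\nabla^2\psi_c$. The matrix $M^\top(\xi a^\top-a\xi^\top)B$ is skew-symmetric and $\nabla^2\psi_c$ is symmetric. Therefore

$$|\mathrm{tr}(M^\top W_c\nabla^2\psi_c)|\le C\alpha_j^2\|M\| .$$

Expanding the square, we obtain

$$1+\|g_j'(y)\|_F^2\le(1+C\alpha_j^2)\big(1+\|g'_{j-1}(y)\|_F^2\big).$$

Since $\sum\alpha_j^2<\infty$, this proves (a).

For (b), fix the variables of all levels above $j$. By induction on $i>j$, a term of level $i$ with center $c'$ depends on $g_j$ only through $g'_j$ on the cube about $c'$ of radius $2\sum_{j<l<i}8^{-l}$. Consequently, $(g-g_j)(y)$ depends on $g_j$ only through $g'_j$ on the cube $Q(y)$ about $y$ of radius $\frac27 8^{-j}$.

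On a neighborhood of $Q(v)$, the term of (4.1) containing $\xi$ is the constant $8^{-j}W_c\nu=8^{-j}T\xi$, where

$$T=\alpha_j(I-aa^\top)+\alpha_j^2aa^\top .$$

On a neighborhood of $Q(v')$ this term vanishes. So $g_j'$ does not depend on $\xi$ on either cube, and (b) follows. □

**Lemma 4.2.** *There is a random positively homogeneous mapping $G:R^n\to R^n$ with $\mathrm{Lip}\,G\le C$ and the following property. Let $h_0=0$, let $h_1,\dots,h_i\in R^n$, and let*

$$0<D\le\min_{0\le j<i}\mathrm{dist}(h_i,R_+h_j),\qquad J=\big\lceil\log_8(3\sqrt n\,\|h_i\|/D)\big\rceil .$$

*Given $G(h_1),\dots,G(h_{i-1})$, the vector $G(h_i)$ has a density bounded by $CD^{-n}\alpha_J^{-(n+1)}$.*

*Proof.* For each of the $2n$ half-spaces $\pm h^{(s)}>0$, where $h^{(s)}$ is the $s$th coordinate, take an independent copy of $g$. On that half-space consider $|h^{(s)}|\chi(v)g(v)$, where $v$ consists of the other coordinates of $h$ divided by $|h^{(s)}|$. Extend this mapping by zero, and let $G$ be the sum of the $2n$ mappings. It is Lipschitz because $\chi g$ is Lipschitz with compact support.

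Take the half-space given by a coordinate of $h_i$ of largest modulus. The point $v$ representing $h_i$ then has $\chi(v)=1$. If an earlier $h_j$ lies in this half-space and is represented by $v'$, then $D\le\sqrt n\,\|h_i\|\,\|v-v'\|_\infty$. Thus $\|v-v'\|_\infty\ge3\cdot8^{-J}$.

By Lemma 4.1(b), there is a variable $\xi$ which does not affect the earlier values. It enters $G(h_i)$ affinely, with matrix $\|h_i\|_\infty8^{-J}T$. Since $\|h_i\|_\infty8^{-J}\ge D/C$, conditioning on all other variables gives the bound. □

*Proof of Theorem 4.1.* **Step 1: the problem.** Let $z$ be uniform in $[1,2]^n$ and independent of $G$. For a small $\gamma_0>0$, put

$$H(h)=h+\gamma_0G(h),\qquad f(x)=x-H(x-z)=z-\gamma_0G(x-z).$$

In this step the constants $C$ do not depend on $\gamma_0$. We modify $f$ within the permitted quadratic remainder, so that a germ carries little more information than a rounded value.

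For $l\ge0$, round the values of $f$ at the nodes of $4^{-l}Z^n$ to the lattice $\gamma_04^{-l}Z^n$, and let $f_l$ be their piecewise multilinear interpolant. Then $\mathrm{Lip}\,f_l\le C\gamma_0$ and $\|f_l-f\|\le C\gamma_04^{-l}$. Let $z_l$ be a point of $2^{-l}Z^n$ nearest to $z$, and put $\chi_l(x)=\chi(2^l(x-z_l))$. Define

$$\tilde f=f_0+\sum_{l\ge1}\chi_l\,(f_l-f_{l-1}).$$

The series converges uniformly, and $\tilde f(z)=z$. For $x\ne z$, define the integer $\ell(x)$ by $2^{-\ell}\le\|x-z\|_\infty<2^{1-\ell}$. Near $x$ we have $\chi_l=1$ for $l\le\ell-2$ and $\chi_l=0$ for $l\ge\ell+2$. Hence, with $l_0=\max\{0,\ell-2\}$,

$$\tilde f=f_{l_0}+\sum_{l=l_0+1}^{l_0+3}\chi_l\,(f_l-f_{l-1})\quad\text{near }x. \tag{4.2}$$

It follows that $\mathrm{Lip}\,\tilde f\le C\gamma_0$ and $\|\tilde f(x)-f(x)\|\le C\gamma_0\|x-z\|^2$.

Let $\Pi$ be the projection onto $[0,3]^n$, and set $F(x)=x-\tilde f(\Pi x)$. Outside this cube $\|x-z\|\ge1$, so the quadratic estimate there follows from the Lipschitz bounds. Thus (a) holds for a sufficiently small $\gamma_0$, which we now fix.

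The germ of $F$ at $x$ is determined by $x$ and the germ of $\tilde f$ at $\Pi x$. So we may assume that all queries lie in $[0,3]^n$ and return the germ of $\tilde f$. The estimates below are uniform over methods. By conditioning on its random numbers, we may therefore assume that the method is deterministic.

**Step 2: records.** Fix a large $k$, put $\varepsilon=k^{-\theta k}$, and write $x^{k+1}$ for $\hat x^k$. For $0\le q\le k$, let $\mathcal E_q$ be the event that $\|x^i-z\|\ge\varepsilon$ for all $i\le q$ and $\|x^{q+1}-z\|<\varepsilon$. If $\|\hat x^k-z\|<\varepsilon$, one of these events occurs.

Put $h_i=x^i-z$. To a query with $\|h_i\|\ge\varepsilon$ we attach three items:

- the level $\ell_i=\ell(x^i)\ge-1$, which has at most $C\log(1/\varepsilon)$ possible values;
- the vector $b_i$ obtained by rounding $H(h_i)$ to the lattice $\eta_iZ^n$, where $\eta_i=\varepsilon2^{-\ell_i}$;
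- the germ of $\tilde f$ at $x^i$.

Given $x^i$, $\ell_i$ and $b_i$, at most $C$ germs are possible. Indeed, each center $z_l$ in (4.2) is within $C2^{-l}$ of $x^i$. Each of the boundedly many node values that determine $f_l$ near $x^i$ belongs to $\gamma_04^{-l}Z^n$ and is within $C4^{-l}$ of $x^i-b_i$, because $\eta_i\le C4^{-\ell_i}$.

Call the list $\omega$ of these items for $i\le q$ a *record*. It determines $x^1,\dots,x^{q+1}$. Fix $z$ and a record which can occur for this $z$. With $h_0=0$, put

$$D_i=\max\Big\{\eta_i,\ \min_{0\le j<i}\mathrm{dist}(h_i,R_+h_j)\Big\}.$$

If $D_i>\eta_i$, Lemma 4.2 applies with $J\le C\log(1/\varepsilon)$, so $\alpha_J^{-1}\le k^{1/2+o(1)}$. If $D_i=\eta_i$, we bound the conditional probability of $b_i$ by one. Successive conditioning gives

$$P(\omega\mid z)\le k^{(\frac{n+1}2+o(1))k}\prod_{i\le q}(\eta_i/D_i)^n. \tag{4.3}$$

**Step 3: a bound involving only one coordinate of $z$.** For a unit vector $\zeta$ and $s\in R$, define

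$$\pi_{i0}=0,\qquad\pi_{ij}=\frac{\zeta^\top x^i-s}{\zeta^\top x^j-s}\,b_j\quad(1\le j<i),$$

with $\pi_{ij}=0$ if the denominator vanishes. Put

$$Q_{\zeta,s}(\omega)=\prod_{i\le q}\ \sum_{j=0}^{i-1}\Big(1+\frac{\|b_i-\pi_{ij}\|}{\eta_i}\Big)^{-n}.$$

For a fixed history and fixed $\ell_i$, the vector $b_i$ ranges over at most $C\varepsilon^{-n}$ lattice points. For any $\pi$, the sum of $(1+\|b_i-\pi\|/\eta_i)^{-n}$ over these points is at most $C\log(1/\varepsilon)$. Summing over all records, starting with the last query, we obtain

$$\sum_\omega Q_{\zeta,s}(\omega)\le\big(Ck\log^2(1/\varepsilon)\big)^q\le k^{(3+o(1))k}. \tag{4.4}$$

Return to the fixed $z$ and $\omega$, and take $s=\zeta^\top z$. Let $j=j(i)$ attain the minimum in the definition of $D_i$. Put $w_i=1$ if $j=0$, and $w_i=\|h_j\|/|\zeta^\top h_j|$ otherwise. We claim that

$$\|b_i-\pi_{ij}\|\le Cw_iD_i. \tag{4.5}$$

This is clear for $j=0$. Otherwise write $h_i=\tau h_j+\Delta$, where $\tau\ge0$, $\tau\|h_j\|\le\|h_i\|$ and $\|\Delta\|\le D_i$. Since $H$ is homogeneous and Lipschitz, and $\tau\eta_j\le C\eta_i$, we have $\|b_i-\tau b_j\|\le CD_i$. Furthermore,

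$$\Big|\frac{\zeta^\top h_i}{\zeta^\top h_j}-\tau\Big|\le\frac{D_i}{|\zeta^\top h_j|},\qquad\|b_j\|\le C\|h_j\| .$$

These estimates prove (4.5). Consequently,

$$\prod_{i\le q}w_i^{-n}\prod_{i\le q}(\eta_i/D_i)^n\le C^qQ_{\zeta,\zeta^\top z}(\omega).$$

Now let $\zeta$ be uniform on the unit sphere. The indices $j(i)$ do not depend on $\zeta$, so $E_\zeta\log w_i\le C$. Jensen's inequality gives $E_\zeta\prod_iw_i^{-n}\ge C^{-q}$. Together with (4.3), this yields

$$P(\omega\mid z)\le k^{(\frac{n+1}2+o(1))k}\,E_\zeta Q_{\zeta,\zeta^\top z}(\omega). \tag{4.6}$$

**Step 4: conclusion.** For each record, integrate (4.6) over those $z\in[1,2]^n$ within $\varepsilon$ of $x^{q+1}$. For fixed $\zeta$, slice this set by the hyperplanes $\zeta^\top z=s$, where $|s|\le2\sqrt n$. On each slice $Q_{\zeta,\zeta^\top z}(\omega)$ is constant, and the slice has measure at most $C\varepsilon^{n-1}$. Summation over $\omega$ and (4.4) give

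$$P(\mathcal E_q)\le k^{(\frac{n+7}2+o(1))k}\,\varepsilon^{n-1},$$

uniformly in $q\le k$. Since $\theta(n-1)>(n+7)/2$, the probabilities $P(\|\hat x^k-z\|<k^{-\theta k})$ are summable over $k$. The Borel–Cantelli lemma proves (b). □

By Corollary 3.1 and Theorem 4.1, the best exponent for NCP with a Lipschitz uniform P-function satisfying (2.2) lies between $1/2$ and $1/2+4/(n-1)$. The forcing terms (3.1), of size $(\log(1/\|\Phi\|))^{-1/2+o(1)}$, therefore have the best exponent valid in all dimensions. Smaller forcing terms, other matrices or additional local derivatives cannot improve it on this class.

The exact exponent in a fixed dimension remains open. Our results concern complexity in exact arithmetic, and the threshold in step S1 is far too conservative for computation.
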